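\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathsf{P}}
\newcommand{\bE}{\mathsf{E}}
\newcommand{\bB}{\mathsf{B}}
\newcommand{\bU}{\mathsf{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Asymptotically Optimal P-value Buckets for Monte Carlo Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Monte Carlo test is usually read by comparing a simulated p-value with thresholds such as 0.1\%, 1\% and 5\%. An algorithm that always terminates, and keeps the probability of a wrong comparison (the resampling risk) below $\epsilon<1/2$ for every p-value, must sometimes leave a threshold undecided. Gandy, Hahn and Ding report such outcomes through overlapping p-value buckets, and ask how to make them as rare as possible. We solve this problem for a large budget on the average effort. Suppose the p-value has a density $f$ that is continuous at the thresholds $\alpha$ and positive at one of them at least. Over all buckets, and all sequential algorithms with resampling risk at most $\epsilon$ that draw at most $B$ exceedance indicators on average, the least probability of an inconclusive outcome is
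\[
(1+o(1))\,\frac{C(\epsilon)}{B}\Big(\sum_\alpha f(\alpha)\sqrt{\alpha(1-\alpha)}\Big)^2
\]
as $B\to\infty$ with $\epsilon$ fixed. A single family of algorithms attains this for all such $f$. Its overlapping buckets have width of order $1/B$, and no smaller order is possible. The constant $C(\epsilon)$ is the limit of a one-dimensional recursion. As $\epsilon\to0$ it equals $8\log(1/\epsilon)$ plus a term of exact order $\log^{1/3}(1/\epsilon)$. The same law, with the same constant, holds for threshold-based multiple testing procedures applied to a fixed number of independently simulated tests whose p-values have a continuous joint density.
\end{abstract}

\section{Introduction}
\label{sec:intro}
The p-value $p$ of a bootstrap or permutation test is rarely available exactly, and has to be approximated by simulation. What is eventually reported is often just its position among a few thresholds. The probability that simulation error changes this position is called the \textit{resampling risk}.

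Sequential sampling was introduced to Monte Carlo tests in order to save effort \citep{BC91}. Later methods control the resampling risk on average over $p$ \citep{FF02} or uniformly in $p$ \citep{G09,DGH20}. Recent work has added validity under optional stopping \citep{FR24,SC24}.

A uniform bound is expensive: if a decision is always required, the expected effort is infinite at the threshold \citep{G09}. \citet{GHD20} avoid this by letting the algorithm return one of finitely many overlapping intervals, called \textit{p-value buckets}; see \citet{HK25} for a recent application. The runtime is then bounded, but the reported bucket may straddle a threshold. They describe their criteria for selecting buckets as essentially arbitrary. They close by asking how buckets should be chosen to make a classical decision most likely, how their lower bound on the effort can be sharpened, and which algorithm attains the bound.

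For given overlapping hypotheses, \citet{GK21} study the optimal effort at a fixed parameter, to first order as the error probability tends to zero. That theory counts all correct answers as equally good, so it does not say how often an inconclusive answer is needed. Bayes tests of the sign of a parameter under a smooth prior were studied through Brownian stopping problems by \citet{C61}, \citet{B62} and \citet{L88}. Those tests always choose a side and have no small uniform error bound. To our knowledge, the best trade-off between effort and inconclusive outcomes under a uniform error bound has not been determined.

In this article we determine it, asymptotically in the budget $B$ for the average effort and for every fixed bound $\epsilon<1/2$ on the resampling risk. We assume that the distribution of $p$ has a density near the thresholds which is continuous there and does not vanish at all of them. The least probability of an inconclusive outcome is then asymptotic to a constant multiple of $1/B$. We identify the constant and construct buckets and algorithms that attain it without knowledge of the distribution. This answers the first question of \citet{GHD20} for this criterion. It also answers the other two when effort is averaged over $p$ and the probability of a classical decision is prescribed.

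It turns out that tuning the buckets is not enough. With either of the two confidence sequences of \citet{GHD20} held fixed, every choice of buckets misses the optimum by a factor that diverges with $B$. The stopping boundaries have to scale with the budget.

Our construction uses Lagrange multipliers and backward induction, as in the optimal group sequential tests of \citet{EJ92}. Its boundaries have the shape of an inner wedge design \citep[Chapter~5]{JT00}. The passage to Brownian motion follows the ideas of \citet{C61} and \citet{L88}.

Section~\ref{sec:general} states the main result and describes its constant. Section~\ref{sec:construction} constructs the algorithms. Section~\ref{sec:effort} gives the matching lower bound, a comparison with existing methods and the extension to multiple testing. We finish with a discussion in Section~\ref{sec:discussion}. Proofs are collected in Appendix~\ref{sec:proofs}.

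\section{General result}
\label{sec:general}
\subsection{Setting}
Let $X_i$ indicate whether the $i$th simulated statistic is at least as large as the observed one. The $X_i$ are independent Bernoulli$(p)$ variables, and we write $S_n=X_1+\dots+X_n$. Let $\T\subset(0,1)$ be a finite, nonempty set of thresholds, and put $\sigma_\alpha=\sqrt{\alpha(1-\alpha)}$. The thresholds cut $[0,1]$ into the \textit{classical buckets} $\J^0$, each threshold belonging to the bucket on its left.

An algorithm $A$ observes the $X_i$ up to a stopping time $\tau$ and then returns a member $I$ of a finite set $\J$ of intervals, its buckets. It may use random numbers independent of the $X_i$. We fix $\epsilon\in(0,1/2)$ and require
\begin{equation}
\label{eq:RR}
\PP_p(\tau<\infty,\ p\notin I)\le\epsilon\quad\text{for all }p\in[0,1].
\end{equation}
Let $D$ be the event that $\tau<\infty$ and $I$ lies within a classical bucket. We call the outcome \textit{classical} on $D$ and \textit{inconclusive} otherwise. Inconclusive outcomes correspond to the codes with a tilde in the extended star rating system of \citet{GHD20}.

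In repeated use, $p$ follows some distribution $F$. The average effort and the probability of an inconclusive outcome are
\[
B(A)=\int\E_p(\tau)\,dF(p),\qquad U(A)=\int\PP_p(D^c)\,dF(p).
\]
We call $F$ \textit{regular} if it has a density $f$ in a neighborhood of $\T$, this density is continuous at every $\alpha\in\T$, and
\[
\Lambda=\sum_{\alpha\in\T}f(\alpha)\,\sigma_\alpha>0 .
\]
The uniform distribution and all Beta distributions are regular. The quantity of interest is
\[
U^*(B)=\inf\{U(A):\ A\text{ satisfies \eqref{eq:RR} and }B(A)\le B\},
\]
where the infimum also runs over all sets of buckets.

\subsection{The optimal trade-off}
Under $\bP_\theta$, let $Z_t=\theta t+W_t$ with $W$ a standard Brownian motion. A \textit{rule} is a possibly randomized stopping time $\tau$ together with an event $D\subseteq\{\tau<\infty\}$ that is determined at time $\tau$. We think of $D$ as the announcement of a sign for $\theta$. Put
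\[
\bB=\int_\R\bE_\theta(\tau)\,d\theta,\qquad \bU=\int_\R\bP_\theta(D^c)\,d\theta,
\]
and define
\begin{equation}
\label{eq:V}
V(\epsilon)=\inf\{\bB+\bU:\ \bP_0(D)\le2\epsilon\},\qquad C(\epsilon)=V(\epsilon)^2/4 .
\end{equation}
Applying a rule to the process $s^{-1}Z_{s^2t}$ changes $(\bB,\bU)$ into $(s\bB,\bU/s)$. Hence $C(\epsilon)$ is the infimum of the product $\bB\bU$ over rules with $\bP_0(D)\le2\epsilon$ for which both factors are finite.

\begin{theorem}
\label{th:main}
Fix $\T$ and $\epsilon\in(0,1/2)$. Then $0<C(\epsilon)<\infty$, and the following hold.
\begin{enumerate}
\item For every regular $F$,
\[
\lim_{B\to\infty}B\,U^*(B)=C(\epsilon)\Lambda^2 .
\]
\item There are a constant $\Delta$, depending only on $\epsilon$, and algorithms $A_c$, defined for all small $c>0$ and not depending on $F$, with the following properties. Each $A_c$ satisfies \eqref{eq:RR}, has a bounded runtime and uses the buckets
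\[
\J_c=\J^0\cup\big\{[\alpha-\Delta\sigma_\alpha\sqrt c,\ \alpha+\Delta\sigma_\alpha\sqrt c]:\alpha\in\T\big\}.
\]
For every regular $F$, as $c\to0$,
\[
B(A_c)\sim\Lambda\sqrt{C(\epsilon)/c},\qquad U(A_c)\sim\Lambda\sqrt{C(\epsilon)\,c}.
\]
\item Let $F$ be regular and let $\alpha\in\T$ have $f(\alpha)>0$. There is $a>0$ such that, for all large $B$, every algorithm satisfying \eqref{eq:RR} and $B(A)\le B$ has a bucket containing $[\alpha-a/B,\alpha+a/B]$.
\end{enumerate}
\end{theorem}

The parameter $c$ is the cost of one sample when an inconclusive outcome costs one unit. The overlapping buckets in $\J_c$ have width of order $1/B(A_c)$, and part~3 shows that this order cannot be reduced. Reporting a wider bucket never violates \eqref{eq:RR}. The optimum is therefore also attained with any fixed overlapping buckets that include $\J^0$, such as the extended buckets of \citet{GHD20}.

\subsection{The constant}
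To describe $C(\epsilon)$ for small $\epsilon$ we need one more number. Let $\psi(x,s)=x^++s$ for $0\le s<\infty$ and $\psi(x,\infty)=x^-$, where $x^\pm=\max(\pm x,0)$. Define
\[
\kappa=\inf_\rho\int_\R\bE_x\,\psi(x,\rho)\,dx ,
\]
where $\rho$ runs over the randomized stopping times of $Z$ with values in $[0,\infty]$.

\begin{theorem}
\label{th:constant}
\begin{enumerate}
\item For all $\epsilon\in(0,1/2)$,
\[
C(\epsilon)\ge4\left(\int_0^\infty\frac{d\theta}{1+\frac{2\epsilon}{1-2\epsilon}\,e^{\theta^2/2}}\right)^2 .
\]
\item We have $0<\kappa<\infty$. With $L=\log(1/(2\epsilon))$, as $\epsilon\to0$,
\[
C(\epsilon)=8L+4\kappa\,(4L)^{1/3}+o(L^{1/3}).
\]
\end{enumerate}
\end{theorem}

The two terms can be understood as follows. Suppose a unit of time costs $1/(2L)$. Certifying the sign of $\theta$ takes time about $2L/\theta^2$ and so costs about $\theta^{-2}$, whereas giving up costs $1$. A rule that knew which option is cheaper would pay $\int\min(1,\theta^{-2})\,d\theta=4$, and this produces the term $8L$. An actual rule must learn whether $|\theta|<1$. The time spent on this is wasted only if the rule then gives up, and $\kappa$ is the value of this secondary problem. Its cube-root scaling is that of \citet{C61}.

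Part~1 comes from an inequality of Wald's type, as do the lower bounds of \citet{GHD20}. Its right-hand side is $8L+O(1)$, so it misses the second term.

\begin{example}
Take the thresholds $0.1\%$, $1\%$ and $5\%$, a uniform $F$ and $\epsilon=10^{-3}$. Then $\Lambda^2\approx0.122$, and the bound in part~1 is approximately $48$. For large budgets, no algorithm is inconclusive less often than about $5.9/B$.
\end{example}

\section{Construction of the optimal algorithms}
\label{sec:construction}
\subsection{Stopping boundaries}
Let $K\ge2$ be an integer, $h=1/K$, and $t_k=kh$ for $k=1,\dots,K^2$. Write
\[
G_k(x)=\int_\R e^{\theta x-\theta^2t_k/2}\,d\theta=\sqrt{2\pi/t_k}\;e^{x^2/(2t_k)} .
\]
Let $\xi$ be standard normal. For $\lambda>0$, set $H_{K^2}=\infty$ and compute backwards
\begin{equation}
\label{eq:rec}
v_k(x)=\min\{\lambda,\,G_k(x),\,H_k(x)\},\qquad
H_{k}(x)=h\,G_k(x)+\E\,v_{k+1}(x+\sqrt h\,\xi).
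\end{equation}
The three terms in the minimum correspond to announcing a sign, giving up and continuing. Put
\[
w(\lambda)=\E\,v_1(\sqrt h\,\xi),\qquad V_K(\epsilon)=\sup_{\lambda>0}\{w(\lambda)-2\epsilon\lambda\}.
\]

\begin{lemma}
\label{le:grid}
Let $K\ge2$ and $\epsilon\in(0,1/2)$.
\begin{enumerate}
\item For each $\lambda>0$ there are $0\le a_k\le b_k<\infty$, with $a_{K^2}=b_{K^2}$, such that
\[
\{v_k=\lambda\}=\{|x|\ge b_k\},\qquad \{G_k<\min(\lambda,H_k)\}=\{|x|<a_k\}.
\]
\item Let $\tau$ be the first $t_k$ with $|Z_{t_k}|\notin[a_k,b_k)$, and let $D$ be the event that $|Z_{t_k}|\ge b_k$ at this time. There is a $\lambda$ for which $\bP_0(D)=2\epsilon$. For this $\lambda$,
\[
\int_\R\{\bE_\theta(\tau-h)+\bP_\theta(D^c)\}\,d\theta=w(\lambda)-2\epsilon\lambda=V_K(\epsilon).
\]
\item We have
\[
\frac{V_K(\epsilon)}{1+h}\le V(\epsilon)\le V_K((1-h)\epsilon)+12\sqrt{h\log(4K/\epsilon)} .
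\]
The function $V$ is finite and continuous, and $V_K(\epsilon)\to V(\epsilon)$ as $K\to\infty$.
\end{enumerate}
\end{lemma}

We call the rule in part~2 the \textit{$(K,\epsilon)$-rule}. Part~3 shows that \eqref{eq:rec} determines $C(\epsilon)$ to any desired accuracy.

The problem \eqref{eq:V} constrains the error only at $\theta=0$. The next lemma shows that this is enough, and supplies the width of the buckets. The case $\theta\le0$ follows by symmetry.

\begin{lemma}
\label{le:error}
There is $\Delta<\infty$, depending only on $\epsilon$, such that for all $K\ge2$, all $\epsilon'\in[\epsilon/2,\epsilon]$ and all $\theta\ge0$, the $(K,\epsilon')$-rule satisfies
\[
\bP_\theta(D,\ Z_\tau\le0)+\I(\theta\ge\Delta)\,\bP_\theta(D^c)\le\epsilon' .
\]
\end{lemma}

\subsection{The algorithm}
Given $c$ and $K$, take the boundaries $a_k,b_k$ of the $(K,(1-h)\epsilon)$-rule and let $n_k=k\lceil h/c\rceil$. The algorithm has two phases.

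\begin{enumerate}
\item \textit{Screening.} For $j=\lceil\log_2n_1\rceil,\dots,1$, in this order, sample up to $m_j=\lceil2^{-j}n_1\rceil$ and put
\[
\delta_j=\sqrt{\frac{j+\log(4K/\epsilon)}{2m_j}} .
\]
If $\dist(S_{m_j}/m_j,\T)>\delta_j$, stop and return the classical bucket containing $S_{m_j}/m_j$.

\item \textit{Main phase.} Sample up to $n_1$ and let $\alpha$ be a threshold nearest to $S_{n_1}/n_1$. For $k=1,\dots,K^2$, sample up to $n_k$ and compute
\begin{equation}
\label{eq:Y}
Y_k=\sqrt c\,(S_{n_k}-n_k\alpha)/\sigma_\alpha .
\end{equation}
If $|Y_k|\ge b_k$, stop and return the classical bucket just above $\alpha$ when $Y_k>0$, and the one just below $\alpha$ otherwise. If $|Y_k|<a_k$, stop and return the bucket of $\J_c$ centered at $\alpha$.
\end{enumerate}

We assess an algorithm through its loss
\[
R_c(p)=c\,\E_p(\tau)+\PP_p(D^c).
\]
The algorithm $A_c$ of Theorem~\ref{th:main} is obtained by letting $K$ grow slowly as $c\to0$.

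\begin{lemma}
\label{le:upper}
One can choose $K=K(c)\to\infty$ so that, for all small $c$, the algorithm satisfies \eqref{eq:RR} and $\sup_pR_c(p)\le2+\log(1/c)$, and so that for every $\gamma>0$,
\[
\limsup_{c\to0}\frac1{\sqrt c}\int_0^1R_c(p)\,dp\le V(\epsilon)\sum_{\alpha\in\T}\sigma_\alpha,
\qquad
\sup_{\dist(p,\T)\ge\gamma}R_c(p)=o(\sqrt c).
\]
\end{lemma}

\section{Computational effort}
\label{sec:effort}
\subsection{A lower bound}
Every algorithm satisfying \eqref{eq:RR} has
\begin{equation}
\label{eq:2eps}
\PP_\alpha(D)\le2\epsilon\quad\text{for all }\alpha\in\T .
\end{equation}
Indeed, on $D$ we have $I\subseteq(\alpha,1]$ or $I\subseteq[0,\alpha]$. The first case has $\PP_\alpha$-probability at most $\epsilon$. For the second, $\PP_p(\tau\le n,\,I\subseteq[0,\alpha])$ is a polynomial in $p$ which is at most $\epsilon$ for $p>\alpha$. Let $p\downarrow\alpha$ and then $n\to\infty$.

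The lower bound uses nothing but \eqref{eq:2eps}, and so applies to all buckets at once.

\begin{lemma}
\label{le:lower}
Let $0<\gamma<\min(\alpha,1-\alpha)$. For each $c$, take a randomized stopping time $\tau\ge0$ of $(X_i)$ and an event $D\subseteq\{\tau<\infty\}$, determined at time $\tau$, with $\PP_\alpha(D)\le2\epsilon$. Then
\[
\liminf_{c\to0}\frac1{\sqrt c}\int_{\alpha-\gamma}^{\alpha+\gamma}R_c(p)\,dp\ge\sigma_\alpha V(\epsilon).
\]
\end{lemma}

\subsection{Comparison with existing methods}
Neither a fixed sample size nor a boundary chosen without regard to the budget achieves the rate $1/B$.

\begin{theorem}
\label{th:compare}
Let $F$ be regular, and let $\alpha\in\T$ have $f(\alpha)>0$.
\begin{enumerate}
\item There is $a>0$ such that, for large $n$, every algorithm satisfying \eqref{eq:RR} and $\tau\le n$ has $U(A)\ge a/\sqrt n$.
\item Let $\nu$ be a fixed stopping time of $(X_i)$ with $\PP_\alpha(\nu=\infty)>0$. Define $U^*_\nu(B)$ like $U^*(B)$, but allowing only algorithms with $D\subseteq\{\nu\le\tau\}$. Then $B\,U^*_\nu(B)\to\infty$ as $B\to\infty$.
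\end{enumerate}
\end{theorem}

Part~2 covers both constructions of \citet{GHD20}, for every choice of buckets that includes $\J^0$. For the Robbins--Lai approach, $\nu$ is the first time that $\alpha$ leaves the confidence sequence. For the Simctest approach with a fixed spending sequence, $\nu$ is the stopping time attached to $\alpha$; here we assume that the boundaries are ordered as in their Theorem~3. In both cases $\PP_\alpha(\nu=\infty)\ge1-\epsilon$, and before time $\nu$ the confidence interval contains a neighborhood of $\alpha$. The effect is related to the iterated logarithm bound of \citet{F64}. The divergence may be slow, and the theorem does not quantify the loss at a given budget.

\subsection{Application to multiple testing}
Now let $p=(p_1,\dots,p_m)$ be the p-values of $m\ge2$ tests, each with its own independent stream of Bernoulli samples. Let $d(p)$ be a decision that depends only on the classical bucket of each $p_j$. With a suitable $\T$, this includes the rejection sets of the Bonferroni, Holm and Benjamini--Hochberg procedures. Computing such decisions with a uniform error bound is the problem of \citet{GH14}; its expected runtime is studied by \citet{H20}.

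An algorithm chooses adaptively which stream to sample next. It either reports a decision or is inconclusive. We require that, for every $p$, it reports a decision other than $d(p)$ with probability at most $\epsilon$. The effort is the total number of samples, and $U^*(B)$ is defined as before.

Let $\Pi_{j,\alpha}$ be the set of $p$ with $p_j=\alpha$ at which $d$ changes when $p_j$ is increased slightly. For a density $f$ on $[0,1]^m$, put
\[
\Lambda_d=\sum_{j=1}^m\sum_{\alpha\in\T}\sigma_\alpha\int_{\Pi_{j,\alpha}}f ,
\]
where the integral is over the other $m-1$ coordinates.

\begin{theorem}
\label{th:multiple}
Fix $m$, $d$ and $\epsilon\in(0,1/2)$. If $p$ has a continuous density $f$ on $[0,1]^m$ and $\Lambda_d>0$, then $B\,U^*(B)\to C(\epsilon)\Lambda_d^2$ as $B\to\infty$.
\end{theorem}

In particular, the resampling risk need not be divided among the $m$ tests.

\begin{example}
For the Bonferroni correction at level $q$ and independent uniform p-values, $\Lambda_d^2=q(m-q)$. For the procedure of \citet{BH95} at level $q$, let $r$ be the number of rejections when $p_1$ is replaced by $0$, and let $T=qr/m$. As a function of $p_1$, the rejection set changes only at $T$. For independent p-values with a common continuous density $f_1$, this gives $\Lambda_d=m\,\E\{f_1(T)\sqrt{T(1-T)}\}$.
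\end{example}

\section{Discussion}
\label{sec:discussion}
Theorem~\ref{th:main} supports two of the heuristics of \citet{GHD20}. The algorithm $A_c$ uses the same sampling times at all thresholds, in line with their aim of equalizing the maximal effort. Its overlapping buckets have widths proportional to $\sqrt{\alpha(1-\alpha)}$, which for small $\alpha$ is their square-root proposal. What has to change is the stopping rule.

The results are asymptotic in the budget. We have not obtained a rate of convergence, the value of $\Delta$ given by our proof is crude, and we have not evaluated $C(\epsilon)$ or $\kappa$ numerically. Before $A_c$ is used with a particular $c$ and $K$, condition \eqref{eq:RR} should be checked directly, which is a finite computation.

Several questions remain. What is the smallest possible $\Delta$? Does $\kappa$ have a closed form? How does Theorem~\ref{th:multiple} change when $m$ grows with the budget, so that many p-values are close to a threshold at the same time?

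\appendix
\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{le:grid}]
\begin{enumerate}[wide]
\item We show by backward induction that $v_k$ is even and nondecreasing in $|x|$, and that $v_k/G_k$ is nonincreasing in $|x|$. Both claims hold for $k=K^2$. Convolution with a centered normal density preserves both kinds of monotonicity for bounded even functions. Hence, for $k<K^2$, the function $H_k$ is even, continuous, strictly increasing in $|x|$ and unbounded. Completing the square gives
\[
\frac{H_k(x)}{G_k(x)}=h+\E\,\frac{v_{k+1}}{G_{k+1}}\Big(\frac{t_{k+1}}{t_k}\,x+\sqrt{\frac{h\,t_{k+1}}{t_k}}\;\xi\Big).
\]
So $H_k/G_k$ is nonincreasing in $|x|$ and real analytic. It exceeds $h$ and tends to $h$ at infinity, and is therefore strictly decreasing in $|x|$. The induction step now follows from \eqref{eq:rec}, as does the form of the two sets. We also see that any two of $\lambda$, $G_k(x)$ and $H_k(x)$ agree for at most two values of $x$.

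\item Consider any rule that stops at $t_N$ with $1\le N\le K^2$, and call the integral in the statement its \textit{grid cost}. By a change of measure and Fubini's theorem, the grid cost equals
\[
\bE_0\Big\{\sum_{k<N}h\,G_k(Z_{t_k})+G_N(Z_{t_N})\,\I(D^c)\Big\}.
\]
Backward induction therefore gives
\begin{equation}
\label{eq:dual}
\text{grid cost}+\lambda\,\bP_0(D)\ge w(\lambda),
\end{equation}
with equality for the rule in the statement.

The functions $v_k$ and $H_k$ are continuous in $\lambda$, and ties in \eqref{eq:rec} have probability zero. So $\bP_0(D)$ is continuous in $\lambda$ for that rule. It equals $1$ if $\lambda<\sqrt{2\pi/K}$, because then every $v_k$ equals $\lambda$. It is at most $w(\lambda)/\lambda\le\E\min\{1,G_1(\sqrt h\,\xi)/\lambda\}$, which tends to $0$ as $\lambda\to\infty$. Hence it takes the value $2\epsilon$. The grid cost is then $w(\lambda)-2\epsilon\lambda$. Applying \eqref{eq:dual} to the same rule with any other multiplier shows that this is $V_K(\epsilon)$.

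\item Given a rule with $\bP_0(D)\le2\epsilon$, put $N=\min\{\max(\lceil\tau/h\rceil,1),K^2\}$ and replace $D$ by $D\cap\{\tau\le K\}$. Then $t_N-h\le\tau$ and $\bP_\theta(\tau>K)\le h\,\bE_\theta(\tau)$. The grid cost is thus at most $(1+h)(\bB+\bU)$, and \eqref{eq:dual} yields the first inequality.

For the second, let $\ell=\log(4K/\epsilon)>2$ and $s_j=2^{-j}h$ for $j\ge1$. Announce a sign at the earliest $s_j$ with $|Z_{s_j}|\ge\sqrt{2s_j(j+\ell)}$. If there is none, follow the $(K,(1-h)\epsilon)$-rule. The $\bP_0$-probabilities of the early crossings sum to at most $\sum_j2e^{-j-\ell}\le h\epsilon/2$. So only finitely many occur, almost surely under each $\bP_\theta$, and $\bP_0(D)\le2\epsilon$. Since $\int\bP_\theta(|Z_s|<z)\,d\theta=2z/s$,
\[
\int\bE_\theta\min(\tau,h)\,d\theta\le\sum_{j\ge1}2\sqrt{2s_j(j+\ell)}\le2\sqrt{2h\ell}\sum_{j\ge1}2^{-j/2}\sqrt{1+j/2}\le12\sqrt{h\ell}.
\]
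The rest of $\bB+\bU$ is at most the grid cost $V_K((1-h)\epsilon)$.

Thus $V$ is finite. Randomizing between two rules shows that it is convex, and hence continuous on $(0,1/2)$. The convergence follows from the first inequality at $\epsilon$ and the second at $\epsilon/(1-h)$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:error}]
Let $M=1+2V(\epsilon/4)$. As $V$ is nonincreasing, Lemma~\ref{le:grid} gives $V_K(\epsilon')\le M$. It also shows that the multiplier $\lambda$ of the rule satisfies
\[
M\ge V_K(\epsilon/4)\ge w(\lambda)-\epsilon\lambda/2=V_K(\epsilon')+(2\epsilon'-\epsilon/2)\lambda\ge\epsilon\lambda/2 .
\]
So $\lambda\le\bar\lambda=2M/\epsilon$.

If the rule gives up at $\tau=t_k$, then $G_k(Z_\tau)<\bar\lambda$. Since $G_k(x)\ge\max(t_k^{-1/2},|x|/t_k)$, this implies $\tau\ge\bar\lambda^{-2}$ and $|Z_\tau|\le\bar\lambda\tau$. For $\theta\ge4\bar\lambda$ we obtain
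\begin{equation}
\label{eq:giveup}
\bP_\theta(D^c)=\bE_0\big(e^{\theta Z_\tau-\theta^2\tau/2};D^c\big)\le e^{-\theta^2/(4\bar\lambda^2)} .
\end{equation}

Next we show that announcements are not all made very early. Put $\zeta=(1-2\epsilon)/3$ and $s=(\zeta^2/M)^2$. The grid cost is at most $M$, so some $\theta_0\in[0,M/\zeta]$ has $\bE_{\theta_0}(\tau-h)+\bP_{\theta_0}(D^c)\le\zeta$. Then $\bP_{\theta_0}(D,\tau\le2)\ge1-\zeta$. Up to time $s$, the total variation distance between $\bP_{\theta_0}$ and $\bP_0$ is at most $\theta_0\sqrt s\le\zeta$. Hence $\bP_{\theta_0}(D,\tau\le s)\le2\epsilon+\zeta$, and $\bP_{\theta_0}(D,\,s<\tau\le2)\ge\zeta$. The likelihood ratio at time $2$ has second moment $e^{2\theta_0^2}$ under $\bP_0$, so the Cauchy--Schwarz inequality gives
\[
\bP_0(D,\tau>s)\ge\beta=\zeta^2e^{-2M^2/\zeta^2}.
\]
By a change of measure and the symmetry of the rule, for all $\theta\ge0$,
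\[
\bP_\theta(D,Z_\tau\le0)\le\tfrac12\bE_0\big(e^{-\theta^2\tau/2};D\big)\le\epsilon'-\tfrac12\beta\big(1-e^{-\theta^2s/2}\big).
\]
The constants $\bar\lambda$, $s$ and $\beta$ depend only on $\epsilon$. Together with \eqref{eq:giveup}, this proves the claim for a large enough $\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:upper}]
We first keep $K$ fixed and let $c\to0$. For $c\le K^{-2}$ we have $c\tau\le K+1$, so $R_c\le K+2$. Since $m_{j-1}\le2m_j$, where $m_0=n_1$,
\begin{equation}
\label{eq:screen}
\E_p\min(\tau,n_1)\le1+\sum_jm_j\,\PP_p\big(\dist(S_{m_j}/m_j,\T)\le\delta_j\big).
\end{equation}

\textit{Away from the thresholds.} Let $\dist(p,\T)\ge\gamma$. If $\delta_j\le\gamma/2$, the probability in \eqref{eq:screen} is at most $2e^{-m_j\gamma^2/2}$ by Hoeffding's inequality. Otherwise $m_j=O(\log(1/c))$. There are $O(\log(1/c))$ terms, and the main phase is reached with probability at most $2e^{-m_1\gamma^2/2}$. So $R_c(p)=O(c\log^2(1/c))$, uniformly in such $p$.

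\textit{Resampling risk.} By Hoeffding's inequality, screening returns a wrong bucket with probability at most $\sum_j2e^{-2m_j\delta_j^2}\le h\epsilon/2$.

For the main phase, take any sequence $c\to0$ and any p-values $p_c$. Passing to a subsequence, assume that $p_c$ converges. If the limit is not a threshold, the probability of reaching the main phase tends to $0$. If the limit is $\alpha\in\T$, the threshold nearest to $S_{n_1}/n_1$ is $\alpha$ with probability tending to $1$. We may then assume that either always $p_c>\alpha$ or always $p_c\le\alpha$, and that
\[
(p_c-\alpha)/(\sigma_\alpha\sqrt c)\to\theta\in[-\infty,\infty].
\]
If $\theta$ is infinite, $Y_1$ diverges in probability with the correct sign, and the error probability tends to $0$. If $\theta$ is finite, the central limit theorem shows that $(Y_k)_{k\le K^2}$ converges in law to $(Z_{t_k})_{k\le K^2}$ under $\bP_\theta$. The limit has a density, so the probabilities of all outcomes converge. If $|\theta|<\Delta$, the overlapping bucket eventually contains $p_c$. Lemma~\ref{le:error} now bounds the limiting error probability by $(1-h)\epsilon$.

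In total, the supremum over $p$ of the resampling risk has limit superior at most $(1-h/2)\epsilon$. So \eqref{eq:RR} holds for small $c$.

\textit{Integrated loss.} If $p$ is uniform on $[0,1]$, then $S_m$ is uniform on $\{0,\dots,m\}$. The probability in \eqref{eq:screen} therefore integrates to at most $3|\T|\delta_j$. As $m_j\le2^{1-j}n_1$,
\[
\limsup_{c\to0}\frac1{\sqrt c}\int_0^1c\,\E_p\min(\tau,n_1)\,dp\le M'\sqrt{h\log(4K/\epsilon)},
\]
where $M'$ depends only on $|\T|$.

The remaining loss is at most $\sum_\alpha R_{c,\alpha}(p)$. Here $R_{c,\alpha}(p)$ is the expectation of $c(\tau-n_1)+\I(D^c)$ when the main phase is run with threshold $\alpha$ regardless of the data. Substitute $p=\alpha+\theta\sigma_\alpha\sqrt c$. For fixed $\theta$, the central limit theorem gives $R_{c,\alpha}(p)\to\bE_\theta(\tau-h)+\bP_\theta(D^c)$. By Chebyshev's inequality,
\[
R_{c,\alpha}(p)\le(K+2)\,\PP_p(|Y_1|<b_1)=O\big(1/(1+\theta^2)\big)
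\]
uniformly in small $c$. Dominated convergence and Lemma~\ref{le:grid} yield
\[
\frac1{\sqrt c}\int_0^1R_{c,\alpha}(p)\,dp\to\sigma_\alpha V_K((1-h)\epsilon)\le\sigma_\alpha(1+h)V((1-h)\epsilon).
\]

\textit{Choice of $K$.} Choose a decreasing sequence $c_K\le e^{-K}$ such that three statements hold for $c\le c_K$: condition \eqref{eq:RR} is satisfied; $c^{-1/2}\int_0^1R_c$ exceeds the sum of the above limiting bounds by at most $h$; and $R_c(p)\le h\sqrt c$ whenever $\dist(p,\T)\ge h$. Put $K(c)=\max\{K:c\le c_K\}$, so that $K(c)\le\log(1/c)$. The claims follow from the continuity of $V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:lower}]
Fix $K$ and $\lambda$. Let $n_k=k\lceil h/c\rceil$ and define $Y_k$ by \eqref{eq:Y}. Put
\[
N=\min\{\max(\lceil\tau/n_1\rceil,1),K^2\},\qquad D'=D\cap\{\tau\le n_{K^2}\}.
\]
Then $h(N-1)\le c\tau$ and $\PP_p(\tau>n_{K^2})\le hc\,\E_p(\tau)$. Hence
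\[
(1+h)R_c(p)\ge h\,\E_p(N-1)+1-\PP_p(D').
\]
With $s=n_k\alpha+\sigma_\alpha y/\sqrt c$, define
\[
G^c_k(y)=\frac1{\sigma_\alpha\sqrt c}\int_{\alpha-\gamma}^{\alpha+\gamma}\Big(\frac p\alpha\Big)^s\Big(\frac{1-p}{1-\alpha}\Big)^{n_k-s}dp .
\]
Let $v^c_k$ be given by \eqref{eq:rec}, with $G_k^c$ in place of $G_k$ and with $\sqrt h\,\xi$ replaced by a variable distributed as $Y_1$ under $\PP_\alpha$. Changing the measure to $\PP_\alpha$, using $\PP_\alpha(D')\le2\epsilon$, and applying backward induction, we get
\begin{align*}
\frac{1+h}{\sigma_\alpha\sqrt c}\int_{\alpha-\gamma}^{\alpha+\gamma}R_c(p)\,dp+2\epsilon\lambda
&\ge\E_\alpha\Big\{\sum_{k<N}hG^c_k(Y_k)+G_N^c(Y_N)\{1-\I(D')\}+\lambda\I(D')\Big\}\\
&\ge\E_\alpha v_1^c(Y_1).
\end{align*}

Let $y_c\to y$. After the substitution $p=\alpha+\theta\sigma_\alpha\sqrt c$, a Taylor expansion shows that the integrand of $G_k^c(y_c)$ tends to $e^{\theta y-\theta^2t_k/2}$. By Fatou's lemma, $\liminf G^c_k(y_c)\ge G_k(y)$.

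It follows by backward induction that $\liminf v^c_k(y_c)\ge v_k(y)$ whenever $y_c\to y$. For the induction step, $Y_1$ converges in law to $\sqrt h\,\xi$. We realize this convergence almost surely by Skorokhod's representation and apply Fatou's lemma. The same argument gives $\liminf\E_\alpha v^c_1(Y_1)\ge w(\lambda)$.

Taking the supremum over $\lambda$, the limit inferior in the lemma is at least $\sigma_\alpha V_K(\epsilon)/(1+h)$. Now let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The constant is finite by Lemma~\ref{le:grid}. It is positive by part~1 of Theorem~\ref{th:constant}, which is proved independently below. Write $\mu=\Lambda\sqrt{C(\epsilon)}=\Lambda V(\epsilon)/2$.

Apply Lemma~\ref{le:lower} in disjoint neighborhoods of the thresholds, and then let these shrink. By \eqref{eq:2eps} and the continuity of $f$,
\begin{equation}
\label{eq:lag}
c\,B(A)+U(A)\ge(2\mu-o(1))\sqrt c\qquad(c\to0),
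\end{equation}
uniformly over all algorithms satisfying \eqref{eq:RR}.

For $A_c$ and small $\gamma$, each quantity $c^{-1/2}\int_{\alpha-\gamma}^{\alpha+\gamma}R_c$ has limit inferior at least $\sigma_\alpha V(\epsilon)$. By Lemma~\ref{le:upper}, their sum has limit superior at most $V(\epsilon)\sum_\alpha\sigma_\alpha$. Therefore
\begin{equation}
\label{eq:local}
\frac1{\sqrt c}\int_{\alpha-\gamma}^{\alpha+\gamma}R_c(p)\,dp\to\sigma_\alpha V(\epsilon)\quad\text{for every }\alpha\in\T .
\end{equation}
Outside these neighborhoods $R_c=o(\sqrt c)$ uniformly. So for every regular $F$,
\begin{equation}
\label{eq:lagup}
c\,B(A_c)+U(A_c)=(2\mu+o(1))\sqrt c .
\end{equation}

Let $(x,y)$ be a limit point of $(\sqrt c\,B(A_c),\,U(A_c)/\sqrt c)$. Then $x+y=2\mu$. Using \eqref{eq:lag} with $sc$ in place of $c$ gives $sx+y\ge2\mu\sqrt s$ for all $s>0$. Equality holds at $s=1$, so the derivatives agree there, and $x=y=\mu$. This proves part~2.

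For part~1, inequality \eqref{eq:lag} with $c=\mu^2/B^2$ gives $\liminf B\,U^*(B)\ge\mu^2$. Conversely, let $\gamma>0$ and $c=(1+\gamma)^2\mu^2/B^2$. Then $B(A_c)\le B$ for large $B$, and $B\,U(A_c)\to(1+\gamma)\mu^2$.

For part~3, Pinsker's inequality shows that for $p,q$ near $\alpha$ and any event $E$ determined by time $n$,
\begin{equation}
\label{eq:tv}
|\PP_p(E)-\PP_q(E)|\le|p-q|\sqrt n/\sigma_\alpha .
\end{equation}
Suppose that $\delta$ is small and no bucket contains both $\alpha-\delta$ and $\alpha+\delta$. Every output is then wrong at one of these two points. By \eqref{eq:RR} and \eqref{eq:tv},
\[
\PP_p(\tau\le n)\le2\epsilon+2\delta\sqrt n/\sigma_\alpha\quad\text{for }|p-\alpha|\le\delta .
\]
Taking $n=\lfloor\{(1-2\epsilon)\sigma_\alpha/(4\delta)\}^2\rfloor$ gives $\E_p(\tau)\ge(n+1)(1-2\epsilon)/2$ for these $p$. Hence $B(A)\ge2a/\delta$ for a constant $a>0$. With $\delta=a/B$ this contradicts $B(A)\le B$.
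\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
For a rule with $\bP_0(D)\le2\epsilon$ and for $c>0$, write $r(\theta)=c\,\bE_\theta(\tau)+\bP_\theta(D^c)$. By scaling, the infimum of $\int r$ over such rules is $\sqrt c\,V(\epsilon)$.

\textit{Step 1: proof of part 1.} Let $\theta\ne0$ and $\bE_\theta(\tau)<\infty$. The log likelihood ratio of $\bP_\theta$ to $\bP_0$ at time $\tau$ is $\ell=\theta^2\tau/2+\theta W_\tau$, and $\bE_\theta(\ell)=\theta^2\bE_\theta(\tau)/2$. By Jensen's inequality,
\[
e^{-\theta^2r(\theta)/(2c)}\le\bE_\theta\exp\Big(-\ell-\frac{\theta^2}{2c}\,\I(D^c)\Big)\le2\epsilon+(1-2\epsilon)e^{-\theta^2/(2c)} .
\]
So for all $\theta\neq0$,
\[
r(\theta)\ge r_0(\theta)=-\frac{2c}{\theta^2}\log\big\{2\epsilon+(1-2\epsilon)e^{-\theta^2/(2c)}\big\}.
\]
Integration by parts gives
\begin{equation}
\label{eq:fermi}
\int_\R r_0(\theta)\,d\theta=4\int_0^\infty\frac{d\theta}{1+\frac{2\epsilon}{1-2\epsilon}e^{\theta^2/(2c)}} .
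\end{equation}
The choice $c=1$ proves part~1.

From now on let $c=1/(2L)$ and $\eta=(4L)^{-1/3}$, so that $c=2\eta^3$. Put $\Phi=\inf\int r$. Then $C(\epsilon)=L\Phi^2/2$, and the expansion in part~2 follows once we show
\begin{equation}
\label{eq:Phi}
\Phi=4+4\kappa\eta^2+o(\eta^2).
\end{equation}
For large $L$, the integrand on the right of \eqref{eq:fermi} differs from $\I(\theta<1)$ by at most $2e^{-L|\theta-1|}$. Hence $\int r_0=4+O(1/L)$. Also $r_0(\theta)=\min(1,\theta^{-2})+O(1/L)$ uniformly for $|\theta|\ge1/2$.

\textit{Step 2: $0<\kappa<\infty$.} For $x\in[1,2]$ we have $\psi(x,\rho)\ge\I(\rho\le1)$ and $\psi(-x,\rho)\ge\I(\rho>1)$. The sum $\bP_x(\rho\le1)+\bP_{-x}(\rho>1)$ is the total error of a test of $x$ against $-x$ at time $1$. It is bounded away from $0$, so $\kappa>0$.

For finiteness, let $s_j=2^{-j}$ for $j\ge0$. Let $\rho$ be the earliest $s_j$ with $Z_{s_j}\le-\sqrt{2js_j}$, and $\rho=\infty$ if there is none. Almost surely only finitely many $j$ qualify. For $x>0$,
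\[
\bE_x\psi(x,\rho)\le(1+x)\sum_{j\ge0}e^{-j-x^2s_j/2},
\]
which is integrable over $x>0$ because $2<e$. For $x<0$,
\[
\bE_x\psi(x,\rho)\le|x|e^{-x^2/2}+\sum_{j\ge1}2s_j\,\bP_x\big(Z_{s_j}>-\sqrt{2js_j}\big).
\]
The $j$th term integrates over $x<0$ to at most $2\sqrt{s_j}\,(\sqrt{2j}+1)$, which is summable.

\textit{Step 3: the lower bound in \eqref{eq:Phi}.} Take any sequence $L\to\infty$ and any rules with $\bP_0(D)\le e^{-L}$. Under $\theta=1+\eta x$, the process
\[
Z'_s=\eta\,(Z_{s/\eta^2}-s/\eta^2)
\]
is a Brownian motion with drift $x$. Let $\rho_L=\eta^2\tau$ on $D^c$ and $\rho_L=\infty$ on $D$. This is a randomized stopping time of $Z'$, and we regard all $\rho_L$ as stopping times of one canonical process.

We extract a limit, following the idea of \citet{BaC77}. For rational $s>0$, let $\phi_{L,s}$ be the conditional probability of $\{\rho_L<s\}$ given the path up to time $s$. Along a subsequence, $\phi_{L,s}$ converges weakly in $L^2(\bP_0)$ for every such $s$. The limits $\phi_s$ are adapted, lie in $[0,1]$ and are nondecreasing in $s$. Let $\rho$ be the infimum of the rational $s$ at which $\phi_s$ exceeds an independent uniform variable. Likelihood ratios at finite times lie in $L^2(\bP_0)$, so for every $x$,
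\[
\bP_x(\rho_L<s)\to\bE_x\phi_s\in\big[\bP_x(\rho<s),\,\bP_x(\rho\le s)\big].
\]
Thus $\rho_L\to\rho$ in law on $[0,\infty]$ under every $\bP_x$. Since $\psi(x,\cdot)$ is lower semicontinuous on $[0,\infty]$,
\begin{equation}
\label{eq:lsc}
\liminf\bE_x\psi(x,\rho_L)\ge\bE_x\psi(x,\rho).
\end{equation}

Fix $x$ and let $\theta=1+\eta x$. We claim that
\begin{equation}
\label{eq:point}
\liminf\frac{r(\theta)-r_0(\theta)}{2\eta}\ge\bE_x\psi(x,\rho).
\end{equation}
It suffices to consider those $L$ with $r(\theta)\le2$, for which $\bE_\theta(W_\tau^2)=\bE_\theta(\tau)\le4L$. Jensen's inequality on $D$ gives
\[
\bE_\theta(\ell;D)\ge\bP_\theta(D)\log\{e^L\,\bP_\theta(D)\}\ge L\,\bP_\theta(D)-1 .
\]
Since $|\bE_\theta(W_\tau;D)|\le2\sqrt L$, it follows that $c\,\bE_\theta(\tau;D)\ge\theta^{-2}\bP_\theta(D)-O(L^{-1/2})$. Hence
\[
r(\theta)-r_0(\theta)\ge(1-\theta^{-2})^+\,\bP_\theta(D^c)+(1-\theta^{-2})^-\,\bP_\theta(D)+c\,\bE_\theta(\tau;D^c)-O(L^{-1/2}).
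\]
Now $1-\theta^{-2}=2\eta x+O(\eta^2)$, $c\tau=2\eta\rho_L$ on $D^c$, and $L^{-1/2}=o(\eta)$. The right-hand side is therefore $2\eta\{\bE_x\psi(x,\rho_L)+o(1)\}$, and \eqref{eq:lsc} gives \eqref{eq:point}.

As $r\ge r_0$, Fatou's lemma yields $\int_0^\infty(r-r_0)\,d\theta\ge(2\kappa-o(1))\eta^2$ along the subsequence. The original sequence was arbitrary, so this holds as $L\to\infty$. Reflecting the rules gives the same bound for $\theta<0$. Finally $\int r_0=4+o(\eta^2)$.

\textit{Step 4: the upper bound in \eqref{eq:Phi}.} Let $\gamma>0$ and choose $\rho$ with $\int\bE_x\psi(x,\rho)\,dx\le\kappa+\gamma$. Put $e(x)=\bP_x(\rho<\infty)$ for $x>0$, and $e(x)=\bP_x(\rho=\infty)$ for $x\le0$. Then
\begin{equation}
\label{eq:kappa}
\int|x|\,e(x)\,dx+\int\bE_x(\rho;\rho<\infty)\,dx\le\kappa+\gamma .
\end{equation}
Let $\rho_+$ be $\eta^{-2}$ times the stopping time $\rho$ applied to $Z'$. Define $\rho_-$ in the same way from $-Z$, and let $\bar\rho=\max(\rho_+,\rho_-)$. Put $\bar e(\theta)=\bP_\theta(\bar\rho<\infty)$ for $|\theta|>1$, and $\bar e(\theta)=\bP_\theta(\bar\rho=\infty)$ for $|\theta|\le1$. In both cases
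\begin{equation}
\label{eq:ebar}
\bar e(\theta)\le e\big((\theta-1)/\eta\big)+e\big((-\theta-1)/\eta\big).
\end{equation}

Following \citet{R70}, let $\nu$ be the first time at which
\[
\int_\R\frac{e^{uZ_t-u^2t/2}}{\pi(1+u^2)}\,du
\]
reaches $e^L$. Under $\bP_0$ this is a nonnegative martingale starting at $1$, so $\bP_0(\nu<\infty)\le e^{-L}$. Let $T=32L$ and $\nu'=\min(\nu,T)$. Our rule is $\tau=\min(\nu',\bar\rho)$ with $D=\{\tau=\nu\}$. It satisfies
\begin{equation}
\label{eq:path}
c\tau+\I(D^c)\le(1+c\bar\rho)\,\I(\bar\rho<\infty)+\{c\nu'+\I(\nu>T)\}\,\I(\bar\rho=\infty).
\end{equation}

Restrict the mixture to $|u-\theta|\le T^{-1/2}$ and apply Jensen's inequality. Since the mixture is at most $e^L$ at time $\nu'$, this gives
\[
\theta^2\nu'/2+\theta W_{\nu'}\le L+Q(\theta),\qquad Q(\theta)=O\big(\log L+\log(2+|\theta|)\big).
\]
Let $|\theta|\ge1/2$ and let $L$ be large. Then $\nu>T$ implies $\theta W_T\le-8L\theta^2$, which has probability at most $e^{-L\theta^2}$. Moreover
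\[
c\nu'\le\theta^{-2}+\frac{Q(\theta)}{L\theta^2}-\frac{W_{\nu'}}{L\theta}.
\]
As $W_{\nu'}$ has mean $0$ and variance at most $T$,
\[
|\bE_\theta(W_{\nu'};\bar\rho=\infty)|=|\bE_\theta(W_{\nu'};\bar\rho<\infty)|\le\sqrt{T\bar e(\theta)} .
\]
For $|\theta|<1/2$ we use only $c\nu'\le16$. Define $g(\theta)=|1-\theta^{-2}|$ for $|\theta|\ge1/2$, and $g(\theta)=16$ otherwise. Taking expectations in \eqref{eq:path} gives
\begin{align*}
r(\theta)\le{}&\min(1,\theta^{-2})+g(\theta)\bar e(\theta)+c\,\bE_\theta(\bar\rho;\bar\rho<\infty)\\
&+\I(|\theta|\ge\tfrac12)\Big\{\frac{Q(\theta)}{L\theta^2}+e^{-L\theta^2}+\frac{\sqrt{T\bar e(\theta)}}{L|\theta|}\Big\}.
\end{align*}

The first term integrates to $4$. The function $g$ is even, satisfies $g(\theta)\le32|\theta-1|$, and $g(1+\eta x)/\eta\to2|x|$. By \eqref{eq:ebar} and dominated convergence, the second term integrates to at most $4\eta^2\int|x|e(x)\,dx+o(\eta^2)$. Since $\bar\rho\le\rho_++\rho_-$, the third integrates to at most $4\eta^2\int\bE_x(\rho;\rho<\infty)\,dx$.

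The first two terms in braces contribute $O(\log L/L)$. For the last, the Cauchy--Schwarz inequality gives
\[
\Big(\int_{|\theta|\ge1/2}\frac{\sqrt{e((\theta-1)/\eta)}}{|\theta|}\,d\theta\Big)^2
\le\eta^2\int(1+|x|)\,e(x)\,dx\int_{|\theta|\ge1/2}\frac{d\theta}{\theta^2(\eta+|\theta-1|)},
\]
which is $O(\eta^2\log L)$. By \eqref{eq:ebar}, the last term contributes $O(\eta\sqrt{\log L/L})=o(\eta^2)$. With \eqref{eq:kappa} we conclude that $\Phi\le4+4(\kappa+\gamma)\eta^2+o(\eta^2)$, and $\gamma$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:compare}]
\begin{enumerate}[wide]
\item By \eqref{eq:2eps} and \eqref{eq:tv}, we have $\PP_p(D^c)\ge(1-2\epsilon)/2$ whenever $|p-\alpha|\le(1-2\epsilon)\sigma_\alpha/(2\sqrt n)$. Integrate with respect to $F$.

\item Let $\beta=\PP_\alpha(\nu=\infty)$ and $\epsilon'\in(0,1/2)$. Choose $n_0$ with $\PP_\alpha(\nu<\infty\mid\nu>n_0)\le2\epsilon'$. Given an algorithm with $D\subseteq\{\nu\le\tau\}$, feed it $n_0$ artificial samples drawn from $\PP_\alpha(\,\cdot\mid\nu>n_0)$, followed by real samples. The resulting randomized procedure has $\PP_\alpha(D)\le2\epsilon'$.

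On a small neighborhood of $\alpha$ we have $f\ge f(\alpha)/2$, and every string of length $n_0$ is at most twice as likely under $\alpha$ as under $p$. There the loss of the new procedure is at most $2R_c(p)/\beta$. If $B(A)\le B$ and $c=B^{-2}$, then $1+B\,U(A)\ge c^{-1/2}\int R_c\,dF$. Lemma~\ref{le:lower} gives
\[
1+\liminf_{B\to\infty}B\,U_\nu^*(B)\ge\tfrac14\beta f(\alpha)\sigma_\alpha V(\epsilon').
\]
By Theorem~\ref{th:constant}, $V(\epsilon')\to\infty$ as $\epsilon'\to0$.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:multiple}]
It suffices to establish \eqref{eq:lag} and \eqref{eq:lagup} with $2\mu=\Lambda_dV(\epsilon)$. The conclusion then follows as for Theorem~\ref{th:main}.

\textit{Lower bound.} Fix $j$, $\alpha$ and the other coordinates of a point of $\Pi_{j,\alpha}$. Regard the other streams as external randomization. The number of samples taken from stream $j$ is then a stopping time of that stream, and the event $D$ that a decision is reported is determined at this time. Any reported decision is wrong either at $p_j=\alpha$ or for all $p_j$ slightly above $\alpha$. As in \eqref{eq:2eps}, the event $D$ has probability at most $2\epsilon$ at $p_j=\alpha$, so Lemma~\ref{le:lower} applies.

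For small $\gamma$, the sets
\[
\{p:\ |p_j-\alpha|<\gamma,\ \dist(p_i,\T)>\gamma\text{ for all }i\ne j\}
\]
are disjoint for different pairs $(j,\alpha)$. On each of them, integrate the bound of Lemma~\ref{le:lower} over the other coordinates using Fatou's lemma. Summing, and letting $\gamma\to0$, gives \eqref{eq:lag} by the uniform continuity of $f$.

\textit{Upper bound.} Fix $\epsilon'<\epsilon$. Let $\gamma_0$ be the smallest gap between thresholds, or $1$ if there is only one. Put $n^*=\lceil1/c\rceil$ and $\delta_n=\sqrt{\log(2mn^*/c)/(2n)}$. After $n$ samples from every stream, form the closed interval of radius $\delta_n$ around each sample mean. By Hoeffding's inequality, the event $E$ that all these intervals cover their p-values for all $n\le n^*$ has probability at least $1-c$.

Sample all streams together until $4\delta_n<\gamma_0$ and at most one interval contains a threshold. If this has not happened by $n^*$, the outcome is inconclusive. If it has, and $d$ is constant on the product of the intervals, report that value. Otherwise exactly one interval, say the $j$th, contains a threshold $\alpha$, and it contains no other. In this case run $A_c$, at level $\epsilon'$, on fresh samples from stream $j$. If its outcome is classical, report the implied value of $d$; if not, the outcome is inconclusive. The error probability is at most $c+\epsilon'$, which is below $\epsilon$ for small $c$.

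Let $\omega(p)$ be the second smallest of the numbers $\dist(p_j,\T)$. As $f$ is bounded, the probability of $\omega(p)\le x$ is $O(x^2)$. On $E$, the joint sampling ends at the latest when $2\delta_n<\min\{\omega(p),\gamma_0/2\}$. Its average effort is therefore $O(\log^2(1/c))$, and it fails to end by $n^*$ with average probability $O(c\log(1/c))$. By Lemma~\ref{le:upper}, running $A_c$ on the complement of $E$ adds $O(c\log(1/c))$ to the loss. All these contributions to $cB(A)+U(A)$ are $o(\sqrt c)$.

On $E$, the algorithm $A_c$ is run for the pair $(j,\alpha)$ only if $|p_j-\alpha|<\gamma_0/2$ and the other coordinates of $p$ are those of a point of $\Pi_{j,\alpha}$. Let $f_{j,\alpha}(x)$ be the integral of $f$ over these other coordinates with $p_j=x$; it is continuous in $x$. With $R_c$ the loss of $A_c$,
\[
c\,B(A)+U(A)\le\sum_{j,\alpha}\int_{|x-\alpha|<\gamma_0/2}R_c(x)f_{j,\alpha}(x)\,dx+o(\sqrt c)=\{\Lambda_dV(\epsilon')+o(1)\}\sqrt c ,
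\]
by \eqref{eq:local} and Lemma~\ref{le:upper}. Since $V$ is continuous, letting $\epsilon'\uparrow\epsilon$ slowly as $c\to0$ gives \eqref{eq:lagup}.
\end{proof}

\end{document}
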